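# The Exact Strength of the Even-Ear and Component Lower Bounds for a Smallest 2-Edge Connected Spanning Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\varepsilon$ be the minimum number of edges in a 2-edge connected spanning subgraph of an $n$-node graph. The $\frac{17}{12}$-approximation of Cheriyan, Sebő and Szigeti rests on two lower bounds on $\varepsilon$, the even-ear bound $L_\varphi$ and the component bound $L_c^\star$. We prove that every 2-node connected graph satisfies

$$\varepsilon\le L_c^\star+\tfrac14L_\varphi\qquad\text{and}\qquad \varepsilon\le\tfrac13\,(2n+L_\varphi+L_c^\star).$$

We then construct examples showing that nothing more is true. Every quadruple of positive integers that satisfies these two inequalities and the known lower bounds is attained by a 2-node connected planar graph, within an additive error of 12. In particular, over 2-node connected graphs, the supremum of $\varepsilon/L_c^\star$ is $\frac43$ and the supremum of $\varepsilon/\max(L_c^\star,L_\varphi)$ is $\frac54$. This answers both questions left open by Cheriyan, Sebő and Szigeti.

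## 1 Introduction

Let $G=(V,E)$ be a 2-edge connected graph with $n$ nodes. We write 2-ECSS for 2-edge connected spanning subgraph, and $\varepsilon(G)$ for the least number of edges in a 2-ECSS of $G$. Computing $\varepsilon$ is NP-hard, so approximation algorithms are analysed against lower bounds. Cheriyan, Sebő & Szigeti [3] use two of them:

$$L_\varphi(G)=n-1+\varphi(G),\qquad L_c^\star(G)=\max\{n+c(G-S)-|S| : \emptyset\ne S\subseteq V\}.$$

Here $\varphi(G)$ is the least number of even ears in an ear decomposition of $G$, a parameter introduced by Frank [4], and $c(\cdot)$ counts components. The second bound is due to Garg, Santosh & Singla [6].

For 2-node connected graphs, the analysis in [3] gives

$$\varepsilon\le\tfrac54L_\varphi+\tfrac16L_c^\star\le\tfrac{17}{12}\max(L_c^\star,L_\varphi).$$

That paper also reports Huh's bound $\varepsilon\le\frac32L_c^\star$. It closes with 2-node connected graphs for which $\varepsilon/L_c^\star$ tends to $\frac43$, and others for which $\varepsilon/\max(L_c^\star,L_\varphi)$ tends to $\frac54$. In each case it leaves open whether a higher ratio occurs.

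Later algorithms use other lower bounds. Sebő & Vygen [11] replaced $L_c^\star$ by their "earmuff" bound and obtained the guarantee $\frac43$ relative to the linear programming relaxation. Algorithms based on 2-edge covers reached $\frac43$ [7], then $\frac54$ [2], and recently any constant above $\frac{59}{48}$ [8], relative to the optimal value. These results do not answer the two questions.

We determine the possible values of $(n,L_\varphi,L_c^\star,\varepsilon)$ for 2-node connected graphs, up to an additive constant:

> The possible values are those with $n\le\min(L_\varphi,L_c^\star)$ and
> $$\max(L_\varphi,L_c^\star)\le\varepsilon\le\min\left\{L_c^\star+\tfrac14L_\varphi,\ \tfrac13(2n+L_\varphi+L_c^\star)\right\}.$$

The two upper bounds are proved in Theorem 4.8, and the examples are constructed in Theorem 5.2. It follows that for $\alpha,\beta\ge0$, the inequality $\varepsilon\le\alpha L_\varphi+\beta L_c^\star$ holds for all 2-node connected graphs if and only if

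$$4\alpha+3\beta\ge4,\qquad 8\alpha+9\beta\ge11,\qquad 2\alpha+3\beta\ge3.$$

Thus $\frac{17}{12}$ can be lowered to $\frac54$ and no further. The proof of the upper bounds is an existence proof, and we claim no new polynomial-time algorithm.

Our method bounds $\varepsilon$ by a maximum over all graphs obtained from $G$ by identifying nodes (Theorem 4.3). The induction follows a familiar proof of Hall's theorem: either some node set is tight and can be contracted, or there is enough slack to delete an edge. When no edge can be deleted, we count the linear factors of a polynomial.

Several ingredients come from earlier work. The polynomial is the graphic case of a construction of Szegedy & Szegedy [12]. The use of Rado's theorem to choose paths through components is taken from [11]. Contracting subgraphs and splitting at 2-node cuts are standard reductions for this problem, see [5, 7].

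Section 2 collects known results, and Section 3 has two lemmas on $L_\varphi$. Section 4 proves the upper bounds. Section 5.1 relates them to stronger lower bounds, and Section 5.2 gives the examples.

**A Necessary Assumption.**

The upper bounds fail for graphs with cut nodes, as an example in [3] shows. For instance, a chain of triangles glued at distinct cut nodes has $\varepsilon=3(n-1)/2$, $L_\varphi=n-1$ and $L_c^\star\le n+1$. For such graphs our results apply block by block.

## 2 Preliminaries

Graphs may have parallel edges, and loops are discarded whenever they arise. A graph is *2-node connected* if it has at least two nodes, is 2-edge connected, and has no cut node. A single node is regarded as a 2-edge connected graph with no blocks. For $K\subseteq V$, let $N(K)$ be the set of nodes outside $K$ that have a neighbour in $K$.

An *ear decomposition* builds a graph from one node by repeatedly adding an *ear*. An ear is a path whose two ends are its only old nodes, or a cycle with exactly one old node. It is *even* or *odd* according to its number of edges. A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching.

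**Theorem 2.1 (Lovász, see [9, Section 5.5])** *A graph with an ear decomposition into odd ears is factor-critical. Conversely, a factor-critical graph has such a decomposition starting from any prescribed node.*

Subdividing one edge of each even ear makes all ears odd, and undoing $k$ subdivisions in an odd ear decomposition creates at most $k$ even ears. This gives the next statement, see [3, 13].

**Proposition 2.2** *Let $G$ be 2-edge connected. Then $\varphi(G)$ is the least number of edges whose subdivision, once each, makes $G$ factor-critical. An ear decomposition with $\varphi(G)$ even ears may be started from any node.*

A *join* is an edge set that contains at most half of the edges of every cycle. Let $\mu(G)$ be the largest size of a join.

**Theorem 2.3 (Frank [4])** *If $G$ is 2-edge connected, then $L_\varphi(G)=2\mu(G)$.*

A *quotient* of $G$ is obtained from a partition of $V$ by identifying each part to one node. We write $G/S$ when only the set $S$ is identified. Quotients of 2-edge connected graphs are 2-edge connected. A cycle of $G$ becomes an edge-disjoint union of cycles in a quotient $Q$, so every join of $Q$ is a join of $G$. Hence

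$$\mu(Q)\le\mu(G).\tag{1}$$

Both $\mu$ and $\varepsilon$ are additive over blocks. We often use the following observation, which is immediate on considering cuts.

**Fact 2.4** *If $H/S$ is 2-edge connected and any two nodes of $S$ are joined by two edge-disjoint paths in $H$, then $H$ is 2-edge connected.*

The next result is Rado's theorem on independent transversals, combined with Nash-Williams' rank formula for the union of two graphic matroids, see [10, Chapters 41, 42 and 51].

**Theorem 2.5** *Let $E_1,\dots,E_k$ be disjoint edge sets of a multigraph with node set $S$. Suppose that for every partition $\mathcal R$ of $S$ and every $I\subseteq\{1,\dots,k\}$, at least $|I|-2(|S|-|\mathcal R|)$ edges of $\bigcup_{i\in I}E_i$ join different parts. Then there are edges $e_i\in E_i$ such that $\{e_1,\dots,e_k\}$ is the union of two forests.*

Finally, every 2-node connected graph satisfies

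$$n-1\le L_\varphi\le\varepsilon,\qquad n\le L_c^\star\le\varepsilon,\tag{2}$$

by the definitions and [3, Propositions 2.4 and 3.3].

## 3 Frank's Parameter and the Spanning Tree Polynomial

Let $H$ be a connected graph, and let $C_1,\dots,C_k$ be a basis of its cycle space over $GF(2)$. Take indeterminates $y_1,\dots,y_k$, and define in $GF(2)[y_1,\dots,y_k]$

$$x_e=\sum_{i:\,e\in C_i}y_i,\qquad \Psi_H=\sum_T\ \prod_{e\in T}x_e,$$

where $T$ ranges over the spanning trees of $H$. A change of basis is an invertible linear substitution, so we may use any convenient basis. The next proposition is a form of the criterion in [12]. We include a proof for graphs.

**Proposition 3.1** *The polynomial $\Psi_H$ is a square. It is nonzero if and only if $H$ is factor-critical.*

**Proof:** Consider the Laplacian matrix of $H$ with edge weights $x_e$. Its diagonal is zero, because each $C_i$ has even degree at every node. Since the characteristic is 2, the matrix is alternating. By the matrix-tree theorem, deleting the row and column of any node $v$ leaves a matrix with determinant $\Psi_H$. This determinant is zero or the square of a Pfaffian whose terms correspond to perfect matchings of $H-v$. So $\Psi_H$ is a square, and if it is nonzero then $H$ is factor-critical.

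For the converse, use Theorem 2.1 and induction. A single node has $\Psi=1$. Let $H$ arise from $H'$ by adding an ear of odd length $\ell$. Extend a basis for $H'$ by one cycle through the ear, with indeterminate $y$. Each edge of the ear has $x_e=y$. A spanning tree of $H$ omits at most one edge of the ear, and if it omits one, then its edges outside the ear form an arbitrary spanning tree of $H'$. Hence the coefficient of $y^{\ell-1}$ in $\Psi_H$ is $\ell\,\Psi_{H'}=\Psi_{H'}\neq0$. $\square$

Statements close to the next lemma appear in [13, proof of Lemma 1.1] and [1, Lemma 6.1].

**Lemma 3.2** *Let $H$ be 2-edge connected, and let $z$ be a node of degree 2 whose neighbours $a,b$ are distinct and nonadjacent. Then $\mu(H)\le\mu(H/\{a,z,b\})+1$.*

**Proof:** Let $H'=H/\{a,z,b\}$. Subdivide $\varphi(H')$ edges of $H'$ to get a factor-critical graph $H'_*$, and subdivide the same edges in $H$ to get $H_*$. Contracting $za$ and $zb$ gives an isomorphism between the cycle spaces of $H_*$ and $H'_*$, so we may give common edges the same forms $x_e$. Also, $x_{za}=x_{zb}\ne0$.

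The spanning trees of $H_*$ that contain exactly one of $za,zb$ cancel in pairs. Those that contain both correspond to the spanning trees of $H'_*$. Thus $\Psi_{H_*}=x_{za}^2\Psi_{H'_*}\ne0$, and so $\varphi(H)\le\varphi(H')$. Since $H$ has two more nodes than $H'$, Theorem 2.3 gives the result. $\square$

**Lemma 3.3** *Let $H$ be 2-edge connected, and let $D$ be an edge set such that*

*(i) $H-e-f$ is connected for all distinct $e,f\in D$, and*

*(ii) for each $e\in D$, either $H-e$ has a cut edge or $\mu(H-e)>\mu(H)$.*

*Then $|D|\le\mu(H)$.*

**Proof:** Subdivide $\varphi(H)$ edges to get a factor-critical graph $H_*$. It has $2\mu(H)+1$ nodes, so $\Psi_{H_*}=P^2$ for a nonzero polynomial $P$ of degree $\mu(H)$. For $e\in D$, let $e_*$ be one half of $e$ if $e$ was subdivided, and let $e_*=e$ otherwise.

We claim that $H_*-e_*$ is not factor-critical. If $e$ was subdivided, this graph has a node of degree 1. Otherwise it arises from $H-e$ by $\varphi(H)$ subdivisions. Were it factor-critical, $H-e$ would be 2-edge connected with $\varphi(H-e)\le\varphi(H)$, contrary to (ii).

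Take a basis in which only $C_1$ contains $e_*$, so that $x_{e_*}=y_1$. Setting $y_1=0$ turns $\Psi_{H_*}$ into $\Psi_{H_*-e_*}=0$. Hence the linear form $x_{e_*}$ divides $P^2$, and therefore divides $P$. This conclusion does not depend on the basis.

By (i), for distinct $e,f\in D$ some cycle contains $e$ but not $f$. So the forms $x_{e_*}$ are distinct linear factors of $P$, and $|D|\le\deg P$. $\square$

## 4 Bounding $\varepsilon$ via Quotients

Call a block $B$ *$\mu$-odd* if $\mu(B)$ is odd. For a 2-edge connected graph $H$ with $o(H)$ such blocks, let

$$g(H)=|V(H)|-1+\sum_{B\text{ block of }H}\left\lceil\frac{\mu(B)}2\right\rceil=|V(H)|-1+\frac{\mu(H)+o(H)}2 .$$

Let $\gamma(G)$ be the maximum of $g(Q)$ over all quotients $Q$ of $G$, including $G$ itself. A quotient is *extremal* if it attains this maximum and, subject to that, has the most nodes.

Let $G$ be 2-node connected, and let $K\subsetneq V$ induce a connected subgraph. Put $G_K=G/(V-K)$ and $\mu_K=\mu(G_K)$. The graph $G_K$ is 2-node connected, and it depends only on the edges that have an end in $K$. We call $K$ *$\mu$-odd* if $\mu_K$ is odd. For example, a single node is $\mu$-odd.

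**Lemma 4.1** *Let $Q$ be an extremal quotient of a 2-node connected graph $G$. The cut nodes of $Q$ are precisely the parts $S$ with $|S|\ge2$, and each of them lies in at least $2|S|$ $\mu$-odd blocks of $Q$.*

**Proof:** A part $\{v\}$ is not a cut node, because $G-v$ is connected. Let $S$ be a part with $|S|\ge2$ that lies in $d$ $\mu$-odd blocks. Let $Q'$ be the quotient obtained by breaking $S$ into singletons.

A block $B$ of $Q$ that avoids $S$ is also a block of $Q'$. Otherwise $Q'$ has a path between distinct nodes of $B$ that uses no edge of $B$, and its image is a walk of the same kind in $Q$, which is impossible. Thus $o(Q')\ge o(Q)-d$. By (1), $\mu(Q')\ge\mu(Q)$. Since $Q$ is extremal,

$$g(Q)-1\ \ge\ g(Q')\ \ge\ g(Q)+|S|-1-d/2 .$$

Hence $d\ge2|S|$. $\square$

**Corollary 4.2** *Let $G$ be 2-node connected with $\gamma(G)>g(G)$, and let $u$ be a node. There is a set $S$ with $|S|\ge2$ such that $G-S$ has at least $2|S|-1$ $\mu$-odd components that avoid $u$, and at least $2|S|$ if $u\in S$.*

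**Proof:** An extremal quotient $Q$ differs from $G$, so it has a cut node. Choose a cut node $S$ at maximum distance in $Q$ from the part containing $u$. Of the blocks at $S$, all but one are separated from that part by $S$. Consider these blocks, or all blocks at $S$ if $u\in S$. Such a block $B$ contains no other cut node. So $K=V(B)\setminus\{S\}$ consists of singleton parts, $K$ is a component of $G-S$, and $B=G_K$. Now apply Lemma 4.1. $\square$

**Theorem 4.3** *Every 2-edge connected graph $G$ satisfies $\varepsilon(G)\le\gamma(G)$.*

**Proof:** Let $G$ be a counterexample with the fewest nodes and, subject to that, the fewest edges. Quotients of the blocks of $G$ combine to a quotient of $G$, so $\gamma(G)$ is at least the sum of $\gamma$ over the blocks. Hence $G$ is 2-node connected. It is not Hamiltonian, since $g(G)\ge n$.

For a connected node set $K$, a *$K$-cover* is the edge set of a 2-ECSS of $G_K$, regarded as a set of edges of $G$. It *links* two distinct nodes of $N(K)$ if it contains a path between them whose internal nodes lie in $K$.

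**Claim 4.4** *Let $K$ be a connected node set with $|K|\le n-4$, and partition $N(K)$ into nonempty sets $A_1,A_2$. Then one of the following holds.*

*(i) Some $K$-cover with at most $|K|+1+\lfloor\mu_K/2\rfloor$ edges links a node of $A_1$ to a node of $A_2$.*

*(ii) There are a nonempty set $X\subset K$ and a union $Y$ of $j\in\{0,1,2\}$ of the sets $A_1,A_2$ such that $K$ contains at least $2(|X|+j)-1$ $\mu$-odd components of $G-(X\cup Y)$.*

**Proof:** Take the edges with an end in $K$, identify $A_1$ to a node $a$ and $A_2$ to a node $b$, and add a new node $z$ with edges $za,zb$. Call the result $H$. It has $|K|+3<n$ nodes. It is 2-node connected, because $K$ is connected and, for $v\in K$, every component of $G[K]-v$ has a neighbour in $N(K)$.

Suppose that $\gamma(H)=g(H)$. By Lemma 3.2, $\mu(H)\le\mu_K+1$. By the choice of $G$, the graph $H$ has a 2-ECSS with at most $|K|+3+\lfloor\mu_K/2\rfloor$ edges. Deleting $z$ removes two edges and leaves a connected graph. The remaining edges give (i).

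Otherwise, apply Corollary 4.2 to $H$ with $u=z$. For the resulting set $S$, let $X=S\cap K$ and $j=|S\cap\{a,b\}|$. If $z\notin S$, none of the components obtained contains $a$ or $b$. If $z\in S$, at most two of them do, and $|S|=|X|+j+1$. In both cases at least $2(|X|+j)-1\ge1$ of them lie in $K$. If $X$ were empty, the only such component would be $K$. This would force $j=2$, and then at least three components would lie in $K$. So $X\neq\emptyset$, and (ii) holds. $\square$

A *cluster* is a pair $(S,\mathcal K)$ such that $|S|\ge2$, $\mathcal K$ is a family of $2|S|-2$ $\mu$-odd components of $G-S$, and some node of $G$ lies neither in $S$ nor in a member of $\mathcal K$.

**Claim 4.5** *$G$ has no cluster.*

**Proof:** Choose a cluster that minimizes $\sum_{K\in\mathcal K}|K|$. Every nonempty $R\subseteq S$ satisfies

$$|\{K\in\mathcal K: N(K)\subseteq R\}|\le2|R|-2.\tag{3}$$

For $|R|=1$ this holds because $G$ has no cut node. For $|R|\ge2$, a violation would give a smaller cluster on $R$.

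Let $K\in\mathcal K$. Then $|K|\le n-4$, and we show that alternative (ii) of Claim 4.4 never occurs for $K$. If $j=0$, then $X$ separates $G$, so $|X|\ge2$ and there is a smaller cluster on $X$. If $j\ge1$, replace $K$ in $\mathcal K$ by $2|X|+1$ of the components in (ii). This gives a smaller cluster on $S\cup X$.

Since $\mu_K$ is odd, the size bound in (i) equals $g(G_K)$. Form an auxiliary multigraph on $S$ as follows. For each $K\in\mathcal K$, let $E_K$ have one edge for each pair of nodes linked by some $K$-cover of size at most $g(G_K)$. By (i), an edge of $E_K$ crosses every partition of $S$ that splits $N(K)$. By (3), a partition $\mathcal R$ leaves at most $2(|S|-|\mathcal R|)$ of the sets $N(K)$ unsplit. So Theorem 2.5 selects one edge from each $E_K$, and these $2|S|-2$ edges form two spanning trees on $S$.

Let $Z$ be the union of $S$ and the members of $\mathcal K$. By Fact 2.4, the $K$-covers corresponding to the selected edges form a 2-ECSS of $G[Z]$. Adding a smallest 2-ECSS of $G/Z$, we get

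$$\varepsilon(G)\le\gamma(G/Z)+\sum_{K\in\mathcal K}g(G_K)\le\gamma(G/S)\le\gamma(G).$$

The middle inequality holds because $G/S$ consists of $G/Z$ and the graphs $G_K$, glued at one node. This contradicts the choice of $G$. $\square$

**Claim 4.6** *If $G-\{a,b\}$ is disconnected, then it has exactly two components, and one of them is a single node.*

**Proof:** Otherwise, each of the components $K_1,\dots,K_c$ has at most $n-4$ nodes. Write $G_i=G_{K_i}$ and $\mu_i=\mu_{K_i}$. Let $G_i^+$ consist of the edges with an end in $K_i$, together with one new edge $ab$. Both $G_i$ and $G_i^+$ are 2-node connected and have fewer nodes than $G$. We first note three facts.

(a) Some $K_i$-cover $F_i'$ links $a$ and $b$ and has at most $|K_i|+1+\lfloor\mu_i/2\rfloor$ edges. Indeed, alternative (ii) of Claim 4.4 would give a cluster on $X\cup Y$.

(b) Some $K_i$-cover $F_i$ has at most $|K_i|+\lceil\mu_i/2\rceil$ edges. Otherwise $\gamma(G_i)>g(G_i)$. Apply Corollary 4.2 to $G_i$, with $u$ the identified node. We get a cluster of $G$ on $S$ if $u\notin S$, and on $(S-u)\cup\{a,b\}$ if $u\in S$.

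(c) $\varepsilon(G_i^+)\le g(G_i^+)$. Otherwise, apply Corollary 4.2 to $G_i^+$ with $u=a$. At least $2|S|-2$ of the components avoid both $a$ and $b$, and they give a cluster of $G$.

If $c\ge3$, then at most one $\mu_i$ is odd, by Claim 4.5. So we may assume that $\mu_i$ is even for $i\ge3$. By Fact 2.4, $F_1'\cup F_2'\cup F_3\cup\dots\cup F_c$ is a 2-ECSS of $G$. It has at most $n+\sum_i\lfloor\mu_i/2\rfloor$ edges, and this is at most $g(G)$ if $\mu(G)>2\sum_i\lfloor\mu_i/2\rfloor$. By (1), $\mu(G)\ge\sum_i\mu_i$. Hence all $\mu_i$ are even and $\mu(G)=\sum_i\mu_i$. By Theorem 2.3,

$$\sum_i\varphi(G_i)=\varphi(G)+1.$$

Take an ear decomposition of $G$ that starts from $a$ and has $\varphi(G)$ even ears. Cut the ear that has $b$ as an internal node into two paths at $b$. This raises the number of even ears by at most one. After $a$ and $b$ are identified and loops are discarded, the ears form ear decompositions of the graphs $G_i$. By the displayed equation, the decomposition of each $G_i$ has exactly $\varphi(G_i)$ even ears, and one of the two paths is even.

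Call this path $P$, and renumber so that it lies in $G_1$. Extend $P$ by the edge $ba$, and place it before the other path if that also lies in $G_1$. We obtain an ear decomposition of $G_1^+$ with $\varphi(G_1)-1$ even ears. Thus $\mu(G_1^+)\le\mu_1$.

By (c), $G_1^+$ has a 2-ECSS with at most $|K_1|+1+\mu_1/2$ edges. If it avoids $ab$, add $F_2,\dots,F_c$. If it uses $ab$, replace that edge by $F_2'$ and add $F_3,\dots,F_c$. In both cases, Fact 2.4 gives a 2-ECSS of $G$ with at most $n-1+\mu(G)/2=g(G)$ edges, a contradiction. $\square$

**Claim 4.7** *If $e$ is an edge and $G-e$ is 2-node connected, then $\mu(G-e)>\mu(G)$.*

**Proof:** Otherwise $g(G-e)\le g(G)<\varepsilon(G)\le\varepsilon(G-e)\le\gamma(G-e)$. Apply Corollary 4.2 to $G-e$, with $u$ an end of $e$. Among $2|S|-1$ of the components obtained, choose $2|S|-2$ that avoid both ends of $e$. They give a cluster of $G$. $\square$

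We now finish the proof of the theorem. The graph $G$ is simple, by Claim 4.7: if $e$ has a parallel edge, then $G-e$ is 2-node connected and each of its joins is a join of $G$. As $G$ is not Hamiltonian, $n\ge5$. Let $U$ be the set of nodes of degree 2, let $W=V-U$, and let $E_0$ be the set of edges with both ends in $W$. Claim 4.6 has three consequences.

- *No two nodes of $U$ are adjacent.* Otherwise their two other neighbours separate them from the rest of $G$. The rest is then a single node, and $G$ is Hamiltonian.

- *For $e=uv\in E_0$, the graph $G-e$ is 2-node connected.* Suppose that $w$ is a cut node of $G-e$. Then $w\ne u,v$, and $G-e-w$ has two components $C_u\ni u$ and $C_v\ni v$. Each has at least two nodes, since $u$ and $v$ have degree at least 3. Claim 4.6, applied to $\{w,u\}$ and to $\{w,v\}$, gives $C_u=\{u,u'\}$ and $C_v=\{v,v'\}$. Then $w,u',u,v,v'$ is a Hamiltonian cycle.

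- *If $e=uw$ and $e'=u'w'$ with $u,u'\in U$ distinct, then $G-e-e'$ is connected.* Otherwise the two neighbours of $u$ lie in different components of $G-\{u,u'\}$. One of them is then a component by itself, so it lies in $U$. This contradicts the first item.

Let $D$ consist of $E_0$ and one edge at each node of $U$. By these three items and Claim 4.7, Lemma 3.3 applies to $D$. Hence

$$|U|+|E_0|\le\mu(G).\tag{4}$$

Let $\Gamma$ be the 2-edge connected graph on $W$ obtained by replacing each node of $U$ by an edge between its neighbours. Call an edge set of $\Gamma$ *sparse* if every nonempty $S\subseteq W$ spans at most $2|S|-2$ of its edges. The edges that come from $U$ form a sparse set, by Claim 4.5. Extend it to a maximal sparse set $I$.

The graph $(W,I)$ is 2-edge connected. To see this, consider a cut of $\Gamma$. If all its edges lie in $I$, we are done. Otherwise, by maximality, the cut splits a set $S$ that spans exactly $2|S|-2$ edges of $I$. The two pieces of $S$ together span at most $2|S|-4$ of them, so at least two lie in the cut.

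We have $|I|\le2|W|-2$ by sparsity, and $|I|\le\mu(G)$ by (4). Averaging gives $|I|\le|W|-1+\mu(G)/2$. Restoring the nodes of $U$ yields a 2-ECSS of $G$ with

$$|I|+|U|\le n-1+\mu(G)/2\le g(G)$$

edges. This contradiction proves Theorem 4.3. $\square$

A quotient may use many separating sets, whereas $L_c^\star$ allows only one. We pass to a single set in two ways, and each gives one of our inequalities.

**Theorem 4.8** *Every 2-node connected graph satisfies*

$$\varepsilon\le L_c^\star+\frac{L_\varphi}4-\frac12\qquad\text{and}\qquad\varepsilon\le\frac{2n-2+L_\varphi+L_c^\star}3 .$$

**Proof:** Write $\mu=\mu(G)$ and $s=L_c^\star-n\ge0$. Let $Q$ be an extremal quotient, with cut nodes $S_1,\dots,S_t$. Let $d_i$ be the number of blocks at $S_i$. Then $Q$ has $h=1+\sum_i(d_i-1)$ blocks. By Lemma 4.1 it has $n-\rho$ nodes, where $\rho=\sum_i(|S_i|-1)\ge t$. Theorem 4.3 and (1) give

$$\varepsilon\le n-1-\rho+\frac{\mu+h}2.\tag{5}$$

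*The first inequality.* Let $\tau=\sum_i(d_i-1-|S_i|)$. Every term is positive, by Lemma 4.1. Since $|S_i|\ge2$, (5) gives

$$\varepsilon\le n+\frac{\mu-1}2+\frac12\sum_i(d_i+1-2|S_i|)\le n+\frac{\mu-1}2+\frac\tau2 .$$

It suffices to show that $s\ge\tau/2$. This is clear if $t=0$.

Otherwise, fix a node $r$ of $Q$ that is not a cut node. The *depth* of $S_i$ is the number of other cut nodes that separate it from $r$. Let $I$ index either the cut nodes of even depth or those of odd depth, whichever contribute at least half of $\tau$.

For each $i\in I$, there are $d_i-1$ blocks at $S_i$ that $S_i$ separates from $r$. In each of them pick a node other than $S_i$. If a picked node is a cut node, its depth exceeds that of $S_i$ by one, so it is not indexed by $I$. Deleting the nodes $S_i$ with $i\in I$ separates the picked nodes from $r$ and from each other. Indeed, two nodes picked for $S_i$ and $S_j$ are separated by the deeper of $S_i,S_j$, or by either if the depths agree. So $S=\bigcup_{i\in I}S_i$ satisfies

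$$s\ge c(G-S)-|S|\ge1+\sum_{i\in I}(d_i-1-|S_i|)\ge\tau/2 .$$

*The second inequality.* We claim that $s\ge h-1-3\rho$. This is clear if $t=0$. Otherwise, at most $t-1$ blocks of $Q$ contain two or more cut nodes. Every other block has a node that is not a cut node, and deleting all cut nodes separates these blocks from each other. Taking $S=\bigcup_iS_i$ gives

$$s\ge(h-t+1)-(\rho+t)\ge h+1-3\rho,$$

which proves the claim.

Every block has a nonempty join, so $h\le\mu$ by (1). Hence $(\mu+h)/2\le(2\mu+h)/3$, and (5) gives

$$\varepsilon\le n-1+\frac{2\mu+h-3\rho}3\le n-1+\frac{L_\varphi+s+1}3=\frac{2n-2+L_\varphi+L_c^\star}3 .\qquad\square$$

Substituting $L_\varphi\le\varepsilon$ into the first inequality and $n-1\le L_\varphi$ into the second gives the first two bounds below. The third is immediate.

**Corollary 4.9** *Every 2-node connected graph satisfies*

$$\varepsilon\le\tfrac43L_c^\star,\qquad\varepsilon\le L_\varphi+\tfrac13L_c^\star,\qquad\varepsilon\le\tfrac54\max(L_c^\star,L_\varphi).$$

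## 5 Conclusions

### 5.1 The Relation to Stronger Lower Bounds

Two further lower bounds are compared in [3]. The partition bound $L_c$ is the maximum of $\sum_ic(G-S_i)$ over all partitions $\{S_i\}$ of $V$. The bound $L_z$ is the minimum total weight of a nonnegative edge weighting that gives every cut weight at least 2. By [3, Section 5.1],

$$\max(L_c^\star,L_\varphi)\le L_c\le L_z\le\varepsilon.$$

Hence, for 2-node connected graphs, the factor $\frac54$ of Corollary 4.9 also holds relative to $L_c$ and $L_z$. The factor proved in [11] for $L_z$ is $\frac43$.

A bound relative to $L_c$ or $L_z$ does not yield Theorem 4.8. On all the ladders below, both of these bounds equal $\varepsilon$, as the partition into the pairs $\{u_i,v_i\}$ and singletons shows. Yet $L_c^\star$ can be as small as about $\frac34\varepsilon$ on these graphs.

### 5.2 Tight Examples

A *ladder* consists of two disjoint paths $u_1,\dots,u_t$ and $v_1,\dots,v_t$, where $t\ge2$, together with $p_i\ge1$ paths from $u_i$ to $v_i$ for each $i$. These $p_i$ paths are the *strands* of *rung* $i$. Each strand has length at least 2, and its internal nodes are new nodes of degree 2. We require that no $p_i$ equals 2, and that the rungs with $p_i=1$ come first. A ladder is simple, planar and 2-node connected.

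**Lemma 5.1** *Consider a ladder with $n$ nodes and $p$ strands, of which $q$ have even length. Let $\sigma=\sum_{i:\,p_i\ge3}(p_i-2)$. Then*

$$\varepsilon=n+p-2,\qquad n+q-2\le L_\varphi\le n+q,\qquad n+\sigma\le L_c^\star\le n+\sigma+1.$$

**Proof:** Every edge lies in a cut of size 2, so $\varepsilon=|E|=n+p-2$.

Take as first ear the cycle formed by the two paths and one strand from each end rung. Add every other strand as an ear. This shows that $\varphi\le q+1$. For the lower bound, take all edges $u_iu_{i+1}$, and take $\lfloor\ell/2\rfloor$ edges from each strand of length $\ell$. A cycle contains all or none of a strand, and it contains $u_iu_{i+1}$ if and only if it contains $v_iv_{i+1}$. So these edges form a join, of size $(n+q-2)/2$.

Deleting $u_i$ and $v_i$ for all rungs with $p_i\ge3$ shows that $L_c^\star\ge n+\sigma$. (If there are no such rungs, use (2).) For the upper bound, we cover the nodes by disjoint paths. One zigzag path covers all rungs with $p_i=1$. In a rung with $p_i\ge3$, one path covers $u_i$, $v_i$ and the interiors of three strands, so $p_i-2$ paths cover the rung. Thus $\sigma+1$ paths suffice, and $c(G-S)\le\sigma+1+|S|$ for every $S$. $\square$

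The next theorem is a converse to (2) and Theorem 4.8.

**Theorem 5.2** *Let $N,A,C,M$ be positive integers with $N\le\min(A,C)$ and*

$$\max(A,C)\le M\le\min\left\{C+\tfrac14A,\ \tfrac13(2N+A+C)\right\}.$$

*There is a ladder whose parameters $n,L_\varphi,L_c^\star,\varepsilon$ differ from $N,A,C,M$, respectively, by at most 12.*

**Proof:** Put $k=M-N$, $f=A-N$ and $s=C-N$. The hypotheses say that

$$0\le f\le k,\qquad0\le s\le k,\qquad4k-4s-f\le N,\qquad3k-s-f\le N.$$

If $k\le2$, take a cycle on $\max(N,6)$ nodes, which is a ladder with two strands. Now let $k\ge3$. We build a ladder with $p=k+2$ strands, of which $f$ have length 2 and the rest have length 3. With $t$ rungs, it has $n_0=2t+2k+4-f$ nodes.

If $3s\le k$, use $k-3s+2$ rungs with one strand, followed by $s$ rungs with three strands. Then $\sigma=s$ and $n_0=4k-4s-f+8\le N+8$.

If $3s>k$, let $r=\max(1,\lfloor(k-s)/2\rfloor)$, and note that $3r\le k$. Use two rungs with one strand, followed by $r$ rungs that share the other $k$ strands and have at least three each. Then $\sigma=k-2r$ lies between $s-2$ and $s+1$, and $n_0\le3k-s-f+10\le N+10$.

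In either case, if $n_0<N$, insert $N-n_0$ further nodes into one strand. The resulting ladder has $N\le n\le N+10$, $|q-f|\le1$ and $s-2\le\sigma\le s+1$. Lemma 5.1 completes the proof. $\square$

Four families of ladders are of particular interest. By Lemma 5.1, their parameters are as follows, up to additive constants.

| Ladder | $n$ | $L_\varphi$ | $L_c^\star$ | $\varepsilon$ |
|---|---|---|---|---|
| (a) $k$ rungs, each with one strand of length 2 | $3k$ | $4k$ | $3k$ | $4k$ |
| (b) $k$ rungs, each with one strand of length 3 | $4k$ | $4k$ | $4k$ | $5k$ |
| (c) $k$ rungs, each with three strands of length 3 | $8k$ | $8k$ | $9k$ | $11k$ |
| (d) two rungs, each with $k$ strands of length 3 | $4k$ | $4k$ | $6k$ | $6k$ |

Families (a) and (b) give the ratios $\frac43$ and $\frac54$ already found in [3]. Family (c) meets both bounds of Theorem 4.8 at once, up to additive constants.

**Corollary 5.3** *Let $\alpha,\beta\ge0$. The inequality $\varepsilon\le\alpha L_\varphi+\beta L_c^\star$ holds for all 2-node connected graphs if and only if*

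$$4\alpha+3\beta\ge4,\qquad8\alpha+9\beta\ge11,\qquad2\alpha+3\beta\ge3.$$

*Moreover, over 2-node connected graphs,*

$$\sup\frac{\varepsilon}{L_c^\star}=\frac43\qquad\text{and}\qquad\sup\frac{\varepsilon}{\max(L_c^\star,L_\varphi)}=\frac54 .$$

**Proof:** Families (a), (c) and (d), with $k\to\infty$, show that the three conditions are necessary. For sufficiency, let $x=L_\varphi/\varepsilon$ and $y=L_c^\star/\varepsilon$. By (2), Theorem 4.8 and Corollary 4.9,

$$x\le1,\qquad y\le1,\qquad \tfrac14x+y\ge1,\qquad x+\tfrac13y\ge1.$$

These inequalities define the quadrilateral with corners $(1,1)$, $(1,\frac34)$, $(\frac8{11},\frac9{11})$ and $(\frac23,1)$. The three conditions give $\alpha x+\beta y\ge1$ at every corner, and hence throughout the quadrilateral. The two suprema follow from Corollary 4.9 and families (a) and (b). $\square$

The extreme valid pairs $(\alpha,\beta)$ are therefore $(0,\frac43)$, $(\frac14,1)$, $(1,\frac13)$ and $(\frac32,0)$. The pair $(\frac54,\frac16)$ of [3, Corollary 4.4] is the midpoint of the last two, so neither of its coefficients can be lowered while the other is kept. The sum $\alpha+\beta$ attains its minimum $\frac54$ only at $(\frac14,1)$.
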